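\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{url,hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\univ}{\mathcal{U}}
\newcommand{\quer}{\mathcal{Q}}
\newcommand{\tra}{\intercal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ced}{c_{\eps,\delta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\entLB}{EntLB}

\begin{document}
\title{The Price of Gaussian Noise for Small Databases}
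\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Nikolov~\cite{Nik15} showed that correlated Gaussian noise, followed
  by a projection, answers any workload of linear queries on databases
  of size $n$ over a universe $\univ$ with average error within a factor
  $O((\log n)(\log 1/\delta)^{1/4}(\log|\univ|)^{1/4})$ of the best
  possible under $(\eps,\delta)$-differential privacy. He suggested that
  better Gaussian noise and better lower bounds might eliminate the
  dependence on $\univ$. We determine how far this approach can go. Let
  $\eps\le1$, $\delta\le\min\{\eps^2,e^{-16}\}$ and $n\ge1/\eps$. Among
  mechanisms that post-process one private linear measurement with
  Gaussian noise, the best competitiveness ratio, in the worst case over
  workloads and $n$, is
  \[
  \Theta\Bigl(\sqrt{\log 1/\delta}
  +\Bigl(\frac{\log|\univ|}{\log 1/\delta}\Bigr)^{1/4}\Bigr),
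  \]
  and it is attained in time polynomial in $n$ and the size of the query
  matrix. Thus the size of the universe is irrelevant precisely when
  $\log|\univ|=O(\log^3 1/\delta)$. We also show that Nikolov's own
  mechanism has ratio $\Theta((\log|\univ|)^{1/4})$ when
  $\log|\univ|\ge\log^4 1/\delta$. Our main tool is a new lower bound on
  the error of arbitrary private mechanisms, given by a relative entropy
  program.
\end{abstract}

\section{Introduction}

Protecting the individuals in a dataset limits the accuracy with which
statistics about it can be published, and the limit depends on which
statistics are requested. This paper asks how close to that limit one can
get with the most common tool of the field, Gaussian noise. For us a
database is a multiset of at most $n$ elements of a finite universe
$\univ$, and privacy has the following standard meaning.

\begin{definition}[\cite{DMNS,odo}]
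  A randomized algorithm $\mech$ is \emph{$(\eps,\delta)$-differentially
  private} if
  \[
  \Pr[\mech(x)\in S]\le e^\eps\,\Pr[\mech(x')\in S]+\delta
  \]
  for all events $S$ and all databases $x,x'$ that differ by the addition
  or removal of one element.
\end{definition}

A \emph{linear query} asks for the sum of a function $q\colon\univ\to\R$
over the database, and a \emph{workload} $\quer$ is a finite set of such
queries. Reconstruction attacks~\cite{DN} and fingerprinting
codes~\cite{BUV,LT25} tell us how much error the hardest workloads
require. Many workloads are much easier, so one compares a mechanism with
the best private mechanism for the same $\quer$ and $n$. The largest ratio
between their average (root mean squared) errors is the
\emph{competitiveness ratio}. Its study was initiated by Hardt and
Talwar~\cite{HT10}.

When $n$ is sufficiently large in terms of the workload, the situation is
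well understood: Edmonds, Nikolov and Ullman~\cite{ENU20} showed that
suitably correlated Gaussian noise has ratio $O(\sqrt{\log1/\delta})$,
which is what Gaussian noise already loses on a single query. For small
databases the noisy answers have to be denoised. Nikolov, Talwar and
Zhang~\cite{NTZ} did this by least squares, and obtained a ratio
polylogarithmic in $|\quer|$, $|\univ|$ and $1/\delta$.
Nikolov~\cite{Nik15} chose the covariance of the noise by minimizing a Ky
Fan norm. For $1/\delta=|\univ|^{o(1)}$ he proved the ratio
\begin{equation}\label{eq:old}
  O\bigl((\log n)(\log1/\delta)^{1/4}(\log|\univ|)^{1/4}\bigr),
\end{equation}
which, to our knowledge, is still the best published guarantee for an
efficient mechanism on all workloads and database sizes. He closed with
the suggestion that the projection mechanism with the right Gaussian noise
might have a ratio free of $|\univ|$, if only stronger lower bounds were
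available.

Two later works bear on this suggestion. B\l{}asiok, Bun, Nikolov and
Steinke~\cite{BBNS} combined projection with chaining, and obtained
optimal sample complexity for constant relative error among mechanisms
with \emph{concentrated} differential privacy. Lyu and Talwar~\cite{LT25}
proved stronger lower bounds for random workloads at high accuracy. They
also found that at low accuracy these workloads are answered better by
sparse histograms than by the projection mechanism. Neither work
improves~\eqref{eq:old} for general workloads.

We say that a mechanism is \emph{Gaussian} if it makes one
$(\eps,\delta)$-differentially private measurement, consisting of the
answers to arbitrary linear queries plus Gaussian noise, and then
post-processes the result in any way. The class contains the projection
mechanism with any covariance, the factorization mechanisms
of~\cite{ENU20}, and the chaining mechanism for average error
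of~\cite{BBNS}. We find its best competitiveness ratio. Throughout the
paper we assume
\begin{equation}\label{eq:assume}
  0<\eps\le1,\qquad 0<\delta\le\min\{\eps^2,e^{-16}\},\qquad n\ge1/\eps .
\end{equation}

\begin{theorem}[Informal]\label{thm:main}
  Under~\eqref{eq:assume}, there is a Gaussian mechanism, running in time
  polynomial in $n$, $|\quer|$ and $|\univ|$, whose average error on
  every workload exceeds that of the best $(\eps,\delta)$-differentially
  private mechanism by a factor
  \[
  O\Bigl(\sqrt{\log1/\delta}
  +\Bigl(\frac{\log|\univ|}{\log1/\delta}\Bigr)^{1/4}\Bigr).
  \]
  For all such $\eps,\delta$ and every $\univ$, there are a workload and
  a database size on which every Gaussian mechanism loses a factor of
  this order.
\end{theorem}

Compared with~\eqref{eq:old}, the factor $\log n$ has disappeared, and
$\log1/\delta$ divides $\log|\univ|$ instead of multiplying it. For
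universes of size up to $\exp(O(\log^31/\delta))$, the ratio
$O(\sqrt{\log1/\delta})$ known for large databases holds at every database
size. Beyond that threshold no Gaussian mechanism attains it.

The two workloads that prove the second half of the theorem are familiar.
They are a single counting query, where Laplace noise is better, and a
histogram, where thresholding is better. The latter is a version of the
known gap between concentrated and approximate
privacy~\cite{BS16,BNS16,LT25}. The substance of the theorem is that
\emph{no workload is worse than these two}. Proving this requires lower
bounds against all private mechanisms which hold for arbitrary workloads,
grow as $\delta$ decreases, and lose no logarithmic factors.

The same lower bounds sharpen the analysis of Nikolov's mechanism, and an
example shows that it falls short of Theorem~\ref{thm:main}.

\begin{theorem}[Informal]\label{thm:main-kf}
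  Under~\eqref{eq:assume}, the mechanism of~\cite{Nik15} has
  competitiveness ratio
  \[
  O\bigl(\sqrt{\log1/\delta}+(\log1/\delta)^{1/3}(\log|\univ|)^{1/6}
  +(\log|\univ|)^{1/4}\bigr).
  \]
  If $\log|\univ|\ge\log^41/\delta$, its ratio, in the worst case over
  workloads and database sizes, is $\Theta((\log|\univ|)^{1/4})$.
\end{theorem}

Two remarks on the scope of these results are in order. As
in~\cite{Nik15}, they concern average error, and running time is measured
against the size of the full query matrix. Also, the optimality claimed in
Theorem~\ref{thm:main} is within the Gaussian class; the theorem does not
exclude a better ratio for efficient mechanisms of another kind.

\paragraph{Techniques.}
Identify each universe element with its vector of query answers. We first
show that the Ky Fan program of~\cite{Nik15} bounds the optimal error from
below up to an absolute constant. The proof picks vectors greedily to
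maximize a trace norm, and runs a reconstruction attack on them. It avoids
restricted invertibility, which is the source of the factor $\log n$.

The main lower bound comes from a different experiment. We run a private
mechanism on a random database, and draw a second database from the
posterior distribution given the output. By accuracy, the two databases
have nearly the same answers. By privacy, the second database carries
little information about any one element of the first. Together with a
minimax argument, this expresses every vector of the workload as the sum
of a vector in a fixed subspace, a short vector, and a combination of
workload vectors whose coefficients have small relative entropy with
respect to one fixed distribution.

Vectors of the third kind can have Gaussian width that grows with $n$.
However, least squares is insensitive to a moderate perturbation of the
noise, and we construct a perturbation under which their width is small.
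Finally, following the chaining idea of~\cite{BBNS}, we apply the
decomposition at $O(\log\log1/\delta)$ scales and run a projection
mechanism at each. The parameters can be chosen so that both the errors
and the privacy costs form geometric series.

\section{Preliminaries}

Logarithms are natural, and the constants in $O(\cdot)$, $\Omega(\cdot)$
and $\Theta(\cdot)$ are absolute. We abbreviate
\[
  L\triangleq\log(1/\delta),\qquad d\triangleq\log(2|\univ|),\qquad
  k\triangleq\lfloor\eps n\rfloor .
\]
By~\eqref{eq:assume}, $L\ge16$, $\delta/\eps\le e^{-L/2}$, and
$k/\eps\le n\le2k/\eps$.

For a matrix $B$ we write $b_e$ for its columns, $\|B\|_{1\to2}$ for their
largest Euclidean norm, $\|B\|_2$ for the operator norm, and $\|B\|_{\tr}$
for the sum of the singular values. The \emph{Ky Fan norm}
$\|\Sigma\|_{(M)}$ of $\Sigma\succeq0$ is the sum of its $M$ largest
eigenvalues, or its trace if $M$ exceeds the dimension. The letter $g$
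denotes a standard Gaussian vector. We write $\KL$ for relative entropy
and $I(\cdot\,;\cdot)$ for mutual information. In running times we ignore
the precision of real arithmetic.

\subsection{Query Matrices and Measures of Error}

We use the conventions of~\cite{Nik15}. A workload is a matrix
$A\in\R^{\quer\times\univ}$ with entries $q(e)$, a database is a histogram
$x\in\R^\univ$ with $\|x\|_1\le n$, and $x,x'$ are neighbors if
$\|x-x'\|_1\le1$. The histogram of the single element $e$ is $\one_e$. The
true answers $Ax$ lie in $nK_A$, where $K_A$ is the convex hull of the
vectors $\pm a_e$. We set
\[
  \err(\mech,n,A)\triangleq\sup_{\|x\|_1\le n}
  \Bigl(\frac1{|\quer|}\E\|\mech(x)-Ax\|_2^2\Bigr)^{1/2},
\]
and let $\opt_{\eps,\delta}(n,A)$ be its infimum over
$(\eps,\delta)$-differentially private mechanisms. It is convenient to
work with the total squared error
\[
  \OPT(A)\triangleq|\quer|\cdot\opt_{\eps,\delta}(n,A)^2 .
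\]
Our attacks use only non-negative integer histograms, and our mechanisms
work for all real ones. The results therefore also hold if only genuine
multisets count as databases. We disregard the trivial case of a zero
matrix wherever it arises.

\subsection{Group Privacy and Gaussian Mechanisms}

Let $1\le\lambda\le L/16$ and $t=\lfloor\lambda/\eps\rfloor$, so that
$t\ge\lambda/(2\eps)$. Suppose that $x$ and $x'$ are joined by a path of
at most $it$ neighboring steps, where $i\in\{1,2\}$. Iterating the
definition of privacy gives
\begin{equation}\label{eq:group}
  \Pr[\mech(x)\in S]\le e^{i\lambda}\,\Pr[\mech(x')\in S]+e^{-L/4},
\end{equation}
because $2te^{2\lambda}\delta\le2\lambda e^{2\lambda-L/2}
\le e^{4\lambda-L/2}\le e^{-L/4}$.

\begin{definition}\label{def:gaussian}
  A mechanism is \emph{Gaussian} if it is a possibly randomized function
  of $Bx+g$, for some matrix $B$ such that $x\mapsto Bx+g$ is
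  $(\eps,\delta)$-differentially private. Both $B$ and the function may
  depend on $A,n,\eps,\delta$.
\end{definition}

\begin{lemma}\label{lm:calib}
  Let $\ced\triangleq(0.5\sqrt\eps+\sqrt{2L})/\eps$. The map
  $x\mapsto Bx+g$ is $(\eps,\delta)$-differentially private if
  $\|B\|_{1\to2}\le1/\ced$, and only if $\|B\|_{1\to2}\le4\eps/\sqrt L$.
\end{lemma}
\begin{proof}
  The first claim is the usual Gaussian mechanism; see~\cite{NTZ,Nik15}.
  For the second, which is also standard, let $\Delta=\|b_e\|_2>0$, and
  let $P_1,P_0$ be the output distributions on $\one_e$ and on $0$. Under
  $P_1$ the log-likelihood ratio is distributed as
  $N(\Delta^2/2,\Delta^2)$. If $S$ is the event that it is at least
  $2\eps$, then
  \[
  \delta\ge P_1(S)-e^\eps P_0(S)\ge(1-e^{-\eps})P_1(S)
  \ge\tfrac\eps2\,\Pr[N(0,1)\ge2\eps/\Delta].
  \]
  The last probability is thus at most $2e^{-L/2}$, which for $L\ge16$ is
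  less than $\Pr[N(0,1)\ge\sqrt L/2]$.
\end{proof}

Call $\Sigma\succ0$ \emph{feasible} for $A$ if $a_ea_e^\tra\preceq\Sigma$,
or equivalently $a_e^\tra\Sigma^{-1}a_e\le1$, for every $e$. If $\Pi$
projects onto the span of the top $M$ eigenvectors of a feasible $\Sigma$
(all of them, if there are fewer), then
\begin{equation}\label{eq:tail}
  \|(I-\Pi)A\|_{1\to2}^2\le\|(I-\Pi)\Sigma^{1/2}\|_2^2
  \le\|\Sigma\|_{(M)}/M .
\end{equation}
The \emph{Ky Fan mechanism} of~\cite{Nik15} takes a feasible $\Sigma$
minimizing $\|\Sigma\|_{(k)}$, and the projection $\Pi$ for $M=k$. It
computes $\tilde y=Ax+\ced\Sigma^{1/2}g$, and outputs $\Pi\tilde y$ plus
the point of $nK_{(I-\Pi)A}$ nearest to $(I-\Pi)\tilde y$. Our upper bound
for it needs only that $\|\Sigma\|_{(k)}$ is at most twice the infimum,
which also covers workloads where the infimum is not attained.

\subsection{Two Inequalities}

We will use the following classical results.

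\begin{lemma}[Talagrand~\cite{Tal96}]\label{lm:T2}
  Let $\gamma$ be the standard Gaussian measure and $P$ a probability
  measure on $\R^m$. There is a coupling of $g\sim\gamma$ and
  $\theta\sim P$ with $\E\|g-\theta\|_2^2\le2\KL(P\|\gamma)$.
\end{lemma}

\begin{lemma}[Pr\'ekopa--Leindler; see~\cite{BL00}]\label{lm:PL}
  If measurable $f_1,f_2,h\colon\R^m\to[0,\infty)$ satisfy
  $h(u)^2\ge f_1(u+v)f_2(u-v)$ for all $u,v$, then
  $(\int h)^2\ge\int f_1\int f_2$.
\end{lemma}

\section{Lower Bounds for Arbitrary Mechanisms}

In this section we prove the two lower bounds that take the place of the
spectral bound of~\cite{NTZ,Nik15}. We then restate them as decompositions
of the query matrix.

\subsection{The Ky Fan Norm as a Lower Bound}

The trace norm is known to bound the error of matrix
mechanisms~\cite{LM13}, and of all mechanisms on sufficiently large
databases~\cite{ENU20}. The next lemma, a reconstruction argument in the
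style of Assouad's lemma, gives such a bound for small databases.

\begin{lemma}\label{lm:recon}
  Let $s,t,M$ be positive integers and $\Gamma\ge1$, with $st\le n$ and
  $M\ge\Gamma s$. Let $e_1,\dots,e_M\in\univ$, not necessarily distinct,
  and let $F$ be the trace norm of $G=(a_{e_1},\dots,a_{e_M})$. Suppose
  that
  \[
  \Pr[\mech(x+t\one_{e_j})\in S]\le\Gamma\,\Pr[\mech(x)\in S]+\tfrac12
  \]
  for all $j$, all events $S$, and all non-negative integer $x$ with
  $\|x\|_1\le n-t$. Then
  \[
  |\quer|\err(\mech,n,A)^2\ge\frac{st^2F^2}{32M^2}.
  \]
\end{lemma}
\begin{proof}
  By the polar decomposition there is a matrix $V=(v_1,\dots,v_M)$ with
  $\|V\|_2\le1$ and $V^\tra G=(G^\tra G)^{1/2}$. The numbers
  $\beta_j=\langle v_j,a_{e_j}\rangle$ are non-negative and sum to $F$.

  Let $\omega_1,\dots,\omega_M$ be independent bits with mean
  $p=s/(2M)$, and note that $p\Gamma\le\frac12\le1-p$. If
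  $\sum_j\omega_j\le s$, let $\xi$ be the error vector of $\mech$ on the
  database $t\sum_j\omega_j\one_{e_j}$. Otherwise let $\xi=0$. Then
  \[
  |\quer|\err(\mech,n,A)^2\ge\E\|\xi\|_2^2
  \ge\sum_j\E\langle v_j,\xi\rangle^2 .
  \]
  Fix $j$. By Markov's inequality, $\sum_{i\ne j}\omega_i\le s-1$ with
  probability at least $1/2$. Condition on any such values of the other
  bits, and put $x=t\sum_{i\ne j}\omega_i\one_{e_i}$ and
  $S=\{y:\langle v_j,y-Ax\rangle\ge t\beta_j/2\}$. We have
  $|\langle v_j,\xi\rangle|\ge t\beta_j/2$ if $\omega_j=0$ and the output
  is in $S$, and also if $\omega_j=1$ and the output is not in $S$. One
  of these happens with conditional probability
  \[
  (1-p)\Pr[\mech(x)\in S]+p\bigl(1-\Pr[\mech(x+t\one_{e_j})\in S]\bigr)
  \ge p/2 .
  \]
  Hence $\E\langle v_j,\xi\rangle^2\ge pt^2\beta_j^2/16$. Sum over $j$
  and use $\sum_j\beta_j^2\ge F^2/M$.
\end{proof}

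Next we find columns with large trace norm, together with a covariance
matrix that they certify.

\begin{lemma}\label{lm:greedy}
  For every positive integer $M$ one can find, in time polynomial in $M$,
  $|\quer|$ and $|\univ|$, elements $e_1,\dots,e_M$ and a feasible
  $\Sigma$ such that $\|\Sigma\|_{(M)}\le6F^2/M$, where
  $F=\|(a_{e_1},\dots,a_{e_M})\|_{\tr}$.
\end{lemma}
\begin{proof}
  Let $H_0=0$ and $H_j=H_{j-1}+a_{e_j}a_{e_j}^\tra$, where $e_j$ is
  chosen to maximize $\tr H_j^{1/2}$. Then $F=\tr H_M^{1/2}$, so some
  step increases the trace by at most $F/M$. Let $H$ be the matrix just
  before that step, and set
  \[
  \tau=2F/M,\qquad\Sigma=\tau(H^{1/2}+\tau I).
  \]
  Clearly $\|\Sigma\|_{(M)}\le\tau(F+M\tau)=6F^2/M$.

  To check feasibility, take a column $a$, and let $R=(H+aa^\tra)^{1/2}$,
  with pseudoinverse $R^+$. The range of $R$ contains $a$ and the range
  of $H$. Expanding the squared Frobenius norm of
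  $(R^+)^{1/2}H^{1/2}-R^{1/2}$ gives
  \[
  2\tr H^{1/2}\le\tr R+\tr(R^+H)=2\tr R-a^\tra R^+a .
  \]
  By the greedy choice, $a^\tra R^+a\le\tau$, that is,
  $aa^\tra\preceq\tau R$. Therefore
  \[
  (R-\tfrac\tau2I)^2=H+aa^\tra-\tau R+\tfrac{\tau^2}4I
  \preceq H+\tfrac{\tau^2}4I\preceq(H^{1/2}+\tfrac\tau2I)^2 .
  \]
  The square root is operator monotone, and $X\preceq(X^2)^{1/2}$ for
  symmetric $X$. So $R\preceq H^{1/2}+\tau I$, and
  $aa^\tra\preceq\tau R\preceq\Sigma$.
\end{proof}

\begin{theorem}\label{thm:kyfan-lb}
  Let $1\le\lambda\le\min\{k,L/16\}$ and
  $M=\lceil e^\lambda\rceil\lfloor k/\lambda\rfloor$. The matrix $\Sigma$
  of Lemma~\ref{lm:greedy} satisfies
  \[
  \|\Sigma\|_{(M)}\le768\,\lceil e^\lambda\rceil\,\eps^2\OPT(A)/\lambda^2 .
  \]
  In particular, $\lambda=1$ and $M=3k$ give a feasible $\Sigma$ with
  \[
  \opt_{\eps,\delta}(n,A)\ge\frac1{48\eps}
  \sqrt{\|\Sigma\|_{(k)}/|\quer|}.
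  \]
\end{theorem}
\begin{proof}
  By~\eqref{eq:group}, Lemma~\ref{lm:recon} applies to every private
  mechanism with $t=\lfloor\lambda/\eps\rfloor$,
  $s=\lfloor k/\lambda\rfloor$ and $\Gamma=e^\lambda$. With
  Lemma~\ref{lm:greedy} it gives
  $\OPT(A)\ge st^2\|\Sigma\|_{(M)}/(192M)$. Finally,
  $t\ge\lambda/(2\eps)$.
\end{proof}

\subsection{The Relative Entropy Lower Bound}

We regard probability distributions on $\univ$ as vectors in $\R^\univ$.
For a positive integer $s$ and a real $\lambda\ge1$, let
$\entLB(s,\lambda,A)$ be the value of the following program.
\begin{align}
  &\text{Minimize }\max_{e\in\univ}\|a_e-A\mu-sA(p_e-\mu)\|_2
   \quad\text{s.t.}\label{eq:ent-obj}\\
  &\mu\text{ and }p_e\ (e\in\univ)
   \text{ are probability distributions on }\univ,\\
  &\forall e\in\univ:\ \KL(p_e\|\mu)\le10\lambda/s.\label{eq:ent-con}
\end{align}
The program is convex, because relative entropy is jointly convex. It
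measures how well the effect of placing $e$ among $s$ samples from $\mu$
can be imitated by slightly changing the distribution of all $s$ samples.

\begin{theorem}\label{thm:ent-lb}
  Suppose that $d\le e^{L/4}$, $1\le\lambda\le L/16$ and $s\lambda\le k$.
  Then
  \[
  \opt_{\eps,\delta}(n,A)\ge\frac{\lambda}{4\eps}
  \sqrt{\frac s{|\quer|}}\ \entLB(s,\lambda,A).
  \]
\end{theorem}
\begin{proof}
  Let $\mech$ be a private mechanism with finite error. Put
  $t=\lfloor\lambda/\eps\rfloor$ and
  $\alpha=2|\quer|\err(\mech,n,A)^2/(st^2)$, which is positive by
  Theorem~\ref{thm:kyfan-lb}. Write $y_e=a_e-A\mu-sA(p_e-\mu)$. We first
  show that for \emph{every} $\mu$ there are distributions $p_e$,
  supported within the support of $\mu$, such that
  \begin{align}
    \E_{e\sim\mu}\|y_e\|_2^2&\le\alpha,\label{eq:avg-acc}\\
    \E_{e\sim\mu}\KL(p_e\|\mu)&\le5\lambda/s.\label{eq:avg-priv}
  \end{align}

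  Draw $e_1,\dots,e_s$ independently from $\mu$, and let
  $\hat y=\mech(t\sum_i\one_{e_i})$. This database has size $st\le n$.
  Let $(e'_1,\dots,e'_s)$ be a conditionally independent copy of
  $(e_1,\dots,e_s)$ given $\hat y$. Unconditionally, the $e'_j$ are again
  independent samples from $\mu$. Since $\mech$ sees only a histogram,
  the joint distribution is invariant under permuting either tuple. So
  the distribution of $e'_j$ given $e_i=e$ does not depend on $i$ or $j$,
  and we call it $p_e$. When $\mu(e)=0$ we set $p_e=\mu$.

  To prove~\eqref{eq:avg-acc}, let $X=\sum_ia_{e_i}$ and
  $X'=\sum_ja_{e'_j}$. The conditional mean minimizes squared error, so
  \[
  \E\|X-X'\|_2^2=2\,\E\|X-\E[X\mid\hat y]\|_2^2
  \le2\,\E\|X-\hat y/t\|_2^2\le s\alpha .
  \]
  On the other hand,
  \[
  \E[X-X'\mid e_i]=a_{e_i}+(s-1)A\mu-sAp_{e_i}=y_{e_i}.
  \]
  Thus the vectors $y_{e_i}$ are independent, have mean zero, and satisfy
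  $\E\langle X-X',y_{e_i}\rangle=\E\|y_{e_i}\|_2^2$. Expanding
  $\E\|X-X'-\sum_iy_{e_i}\|_2^2\ge0$ gives
  $\sum_i\E\|y_{e_i}\|_2^2\le s\alpha$, which is~\eqref{eq:avg-acc}.

  To prove~\eqref{eq:avg-priv}, we use the independence of the $e'_j$ and
  then data processing:
  \[
  s\,\E_{e\sim\mu}\KL(p_e\|\mu)=\sum_jI(e_1;e'_j)
  \le I(e_1;e'_1,\dots,e'_s)\le I(e_1;\hat y).
  \]
  Let $P$ be the distribution of $\hat y$, and $P_e$ its distribution
  given $e_1=e$. Changing $e_1$ takes $t$ removals followed by $t$
  additions. Averaging~\eqref{eq:group} therefore gives
  $P_e(S)\le e^{2\lambda}P(S)+e^{-L/4}$ for all $S$. For
  $S=\{dP_e/dP>2e^{2\lambda}\}$ we have $e^{2\lambda}P(S)\le P_e(S)/2$,
  and so $P_e(S)\le2e^{-L/4}$. Moreover $dP_e/dP\le1/\mu(e)$ almost
  everywhere. It follows that
  \[
  I(e_1;\hat y)=\E_{e\sim\mu}\KL(P_e\|P)
  \le2\lambda+\log2+2e^{-L/4}\,\E_{e\sim\mu}\log\frac1{\mu(e)}
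  \le2\lambda+\log2+2\le5\lambda .
  \]

  It remains to pass from averages to maxima. Define
  \[
  f_e(\mu,p)=\frac{\|y_e\|_2^2}{\alpha}+\frac{s\KL(p_e\|\mu)}{5\lambda}.
  \]
  These are non-negative, convex, lower semicontinuous functions on a
  compact convex set. Hence the set $\mathcal C$ of all $u\in\R^\univ$
  that dominate $(f_e(\mu,p))_{e\in\univ}$ coordinatewise for some
  $(\mu,p)$ is convex, closed and upward closed. If
  $(2,\dots,2)\notin\mathcal C$, separation gives a probability vector
  $w$ with $\langle w,u\rangle>2$ for all $u\in\mathcal C$. This
  contradicts \eqref{eq:avg-acc} and~\eqref{eq:avg-priv} for $\mu=w$. So
  some $(\mu,p)$ has $f_e\le2$ for all $e$. It is feasible for
  \eqref{eq:ent-obj}--\eqref{eq:ent-con}, and its value is at most
  $\sqrt{2\alpha}\le4\eps\sqrt{|\quer|}\err(\mech,n,A)/(\lambda\sqrt s)$.
\end{proof}

\subsection{Decomposing the Query Matrix}

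Call $A$ \emph{normalized} if $\|A\|_{1\to2}\le1$ and
$\OPT(A)\le k/\eps^2$. Part~(a) of the next lemma deals with the very
large universes that Theorem~\ref{thm:ent-lb} excludes.

\begin{lemma}\label{lm:decomp}
  Let $A$ be normalized and let $k>L$. The following decompositions exist
  and can be computed in polynomial time.
  \begin{enumerate}
  \item[(a)] If $d>e^{L/4}$, then $A=W+Y$, where
    $\rank W=O(k\sqrt{d/L^3})$, $\|W\|_{1\to2}\le1$, and
    $\|Y\|_{1\to2}=O(1/\sqrt L)$.
  \item[(b)] Let $d\le e^{L/4}$, $1\le\lambda\le L/16$, and let $s$ be a
    positive integer with $s\lambda\le k$. Put $r=\sqrt{k/s}/\lambda$ and
    $D=\lceil s\lambda/r^2\rceil$. Then $A=W+Z+Y$, where
    $\rank W\le D+1$ and $\|Y\|_{1\to2}=O(r)$. The columns of $Z$ are
    $z_e=Av_e$ with $v_e\ge0$, and for one distribution $\mu$ and all $e$,
    \begin{equation}\label{eq:orlicz}
      \sum_iv_e(i)=O(\lambda),\qquad
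      \sum_iv_e(i)\log\Bigl(1+\frac{v_e(i)}{s\mu(i)}\Bigr)=O(\lambda).
    \end{equation}
  \end{enumerate}
\end{lemma}

Here and below, terms with a zero coefficient are omitted from such sums.

\begin{proof}
  For (a), take $\Sigma$ from Theorem~\ref{thm:kyfan-lb} with
  $\lambda=L/16$. Let $\Pi$ project onto its top $M$ eigenvectors, and
  put $W=\Pi A$. We have $M=O(ke^{L/16})$, and
  $e^{L/16}=O(e^{L/8}L^{-3/2})=O(\sqrt{d/L^3})$. By~\eqref{eq:tail},
  $\|Y\|_{1\to2}^2\le768k/(\lambda^2\lfloor k/\lambda\rfloor)=O(1/L)$.

  For (b), Theorem~\ref{thm:ent-lb} gives $\entLB(s,\lambda,A)\le4r$.
  With the ellipsoid method~\cite{GLS} we find $(\mu,p)$ with
  $\KL(p_e\|\mu)\le11\lambda/s$ for all $e$, and with value within
  $r\|A\|_{1\to2}$ of the optimum, hence at most $5r$. (The singularity
  of $\KL$ causes no difficulty. Mixing $\mu$ and every $p_e$ with the
  uniform distribution with weight $\eta$ preserves~\eqref{eq:ent-con}
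  and changes the value by $O(\eta s\|A\|_{1\to2})$. So all probabilities
  may be kept above an inverse polynomial.)

  Fix $e$, and let $f(i)=p_e(i)/\mu(i)$ and $\phi(f)=f\log f-f+1\ge0$.
  Then $\sum_i\mu(i)\phi(f(i))=\KL(p_e\|\mu)$. Define
  \[
  (v_e(i),h(i))=
  \begin{cases}
    (sp_e(i),\,-1)&\text{if }f(i)>8,\\
    (0,\,f(i)-1)&\text{if }f(i)\le8,
  \end{cases}
  \]
  so that $s(p_e-\mu)=v_e+s\diag(\mu)h$. For $f>8$ we have
  $f\le f\log(1+f)\le2f\log f\le4\phi(f)$, which
  proves~\eqref{eq:orlicz}. For $f\le8$ we have $(f-1)^2\le16\phi(f)$,
  because $\phi''\ge1/8$ there, and for $f>8$ we have $\phi(f)\ge1$. So
  $\sum_i\mu(i)h(i)^2=O(\lambda/s)$.

  The matrix $C=A\diag(\mu)A^\tra$ has trace at most $1$. If $\Pi$
  projects onto its top $D$ eigenvectors, then
  $\|(I-\Pi)A\diag(\mu)^{1/2}\|_2^2\le1/D$. Hence
  $u_e=sA\diag(\mu)h$ satisfies
  $\|(I-\Pi)u_e\|_2^2=O(s\lambda/D)=O(r^2)$. Take $w_e=A\mu+\Pi u_e$ and
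  $z_e=Av_e$. The remainder $a_e-w_e-z_e$ is $(I-\Pi)u_e$ plus the vector
  in~\eqref{eq:ent-obj}, so it has norm $O(r)$.
\end{proof}

\section{The Multiscale Projection Mechanism}

We now turn the decompositions into error bounds. The goal of the section
is the following pair of theorems, which give the upper bounds in
Theorems~\ref{thm:main} and~\ref{thm:main-kf}.

\begin{theorem}\label{thm:upper}
  Assume~\eqref{eq:assume}. For every query matrix $A$,
  Algorithm~\ref{alg:multi} is a Gaussian mechanism $\mech$, runs in time
  polynomial in $n$, $|\quer|$ and $|\univ|$, and satisfies
  \[
  \err(\mech,n,A)=O\bigl(L^{1/2}+(d/L)^{1/4}\bigr)
  \cdot\opt_{\eps,\delta}(n,A).
  \]
\end{theorem}

\begin{theorem}\label{thm:upper-kf}
  Assume~\eqref{eq:assume}. For every query matrix $A$, the Ky Fan
  mechanism has error
  $O(L^{1/2}+L^{1/3}d^{1/6}+d^{1/4})\cdot\opt_{\eps,\delta}(n,A)$.
\end{theorem}

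\subsection{Least Squares with Perturbed Noise}

The usual analysis of least squares~\cite{NTZ} bounds the error by a
Gaussian width. The following variant lets us replace $g$ in the width by
any nearby random vector.

\begin{lemma}\label{lm:lse}
  Let $\|x\|_1\le n$ and $\|T\|_2\le1$, and let $\bar y$ be the point of
  $nK_B$ nearest to $Bx+\sigma Tg$. For any random vector $\theta$
  coupled with $g$,
  \[
  \E\|\bar y-Bx\|_2^2\le\sigma^2\,\E\|g-\theta\|_2^2
  +4\sigma n\,\E\max_e|\langle\theta,T^\tra b_e\rangle| .
  \]
\end{lemma}
\begin{proof}
  Let $u=\bar y-Bx\in2nK_B$. The optimality condition for projection onto
  a convex set gives
  \[
  \|u\|_2^2\le\sigma\langle g,T^\tra u\rangle
  \le\sigma\|g-\theta\|_2\|u\|_2
  +2\sigma n\max_e|\langle\theta,T^\tra b_e\rangle| .
  \]
  Bound the first term by
  $\frac12\sigma^2\|g-\theta\|_2^2+\frac12\|u\|_2^2$ and rearrange.
\end{proof}

The vector $\theta$ appears only in the analysis. We obtain it by tilting
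the Gaussian measure. The use of the Pr\'ekopa--Leindler inequality to
bound a Laplace transform follows Maurey~\cite{Mau91} and Bobkov and
Ledoux~\cite{BL00}.

\begin{lemma}\label{lm:tilt}
  Let $\|B\|_{1\to2}\le1$, let $\nu\in\R^\univ$ be non-negative, and let
  $V$ be a subspace. There is a symmetric random vector
  $\theta\in V^\perp$, coupled with $g$, such that
  $\E\|g-\theta\|_2^2\le\dim V+2\|\nu\|_1$ and
  \begin{align}
    \log\E e^{\langle\theta,y\rangle}&\le\|y\|_2^2/2
    &&\text{for all }y,\label{eq:mgf1}\\
    \log\E e^{\langle\theta,Bv\rangle}
    &\le\sum_iv(i)\log\bigl(1+2v(i)/\nu(i)\bigr)
    &&\text{for all }v\ge0.\label{eq:mgf2}
  \end{align}
\end{lemma}
\begin{proof}
  On $V^\perp$ define
  \[
  \Psi(u)=\sum_i\nu(i)\bigl(\cosh\langle u,b_i\rangle-1\bigr),\qquad
  \Phi(u)=\tfrac12\|u\|_2^2+\Psi(u).
  \]
  Let $\theta$ have the distribution $P$ with density proportional to
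  $e^{-\Phi}$, and let $\gamma$ be the standard Gaussian measure on
  $V^\perp$. Since $\Psi\ge0$, Jensen's inequality gives
  \[
  \KL(P\|\gamma)\le-\log\E_\gamma e^{-\Psi}\le\E_\gamma\Psi
  \le(\sqrt e-1)\|\nu\|_1\le\|\nu\|_1 .
  \]
  Lemma~\ref{lm:T2} couples $\theta$ with the component of $g$ in
  $V^\perp$. The component in $V$ contributes $\dim V$ to
  $\E\|g-\theta\|_2^2$.

  From $\cosh(a+b)+\cosh(a-b)=2\cosh a\cosh b$ and
  $(\cosh a-1)(\cosh b-1)\ge0$ we get
  \[
  \Phi(u+u')+\Phi(u-u')\ge2\Phi(u)+2\Phi(u').
  \]
  Put $\Phi^*(y)=\sup_{u\in V^\perp}(\langle u,y\rangle-\Phi(u))$. Then
  Lemma~\ref{lm:PL} applies to
  $f_1(u)=e^{\langle u,y\rangle-\Phi(u)}$,
  $f_2(u)=e^{-\langle u,y\rangle-\Phi(u)}$ and
  $h(u)=e^{\Phi^*(y)-\Phi(u)}$. As $\Phi$ is even, $\int f_1=\int f_2$,
  and we conclude that
  $\log\E e^{\langle\theta,y\rangle}\le\Phi^*(y)$.

  Dropping $\Psi$ from $\Phi$ gives~\eqref{eq:mgf1}. Dropping the
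  quadratic term instead gives
  \[
  \Phi^*(Bv)\le\sum_i\sup_{a\in\R}\bigl(v(i)a-\nu(i)(\cosh a-1)\bigr)
  \le\sum_iv(i)\sinh^{-1}\bigl(v(i)/\nu(i)\bigr).
  \]
  Since $\sinh^{-1}(a)\le\log(1+2a)$ for $a\ge0$, this
  proves~\eqref{eq:mgf2}.
\end{proof}

If symmetric random variables $X_e$, $e\in\univ$, satisfy
$\log\E e^{\eta X_e}\le m$ for some $\eta>0$, then
$\E\max_e|X_e|\le(d+m)/\eta$. So~\eqref{eq:mgf1} implies, for any matrix
$Y$ with columns indexed by $\univ$ and any $\|T\|_2\le1$,
\begin{equation}\label{eq:widthY}
  \E\max_e|\langle\theta,T^\tra y_e\rangle|\le\sqrt{2d}\,\|Y\|_{1\to2}.
\end{equation}
For the matrix $Z$ we get a bound that is only logarithmic in $d$.

\begin{lemma}\label{lm:widthZ}
  In the setting of Lemma~\ref{lm:decomp}(b), let $\|T\|_2\le1$, and let
  $\theta$ be given by Lemma~\ref{lm:tilt} for $B=T^\tra A$, any
  $\nu\ge D\mu$, and any $V$. Then
  \[
  \E\max_e|\langle\theta,T^\tra z_e\rangle|
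  =O\Bigl(\lambda\log\Bigl(2+\frac{sd}{\lambda D}\Bigr)\Bigr).
  \]
\end{lemma}
\begin{proof}
  By~\eqref{eq:mgf2}, the inequality $1+ab\le(1+a)(1+b)$,
  and~\eqref{eq:orlicz},
  \[
  \log\E e^{\eta\langle\theta,T^\tra z_e\rangle}
  \le\eta\sum_iv_e(i)\Bigl[\log\Bigl(1+\frac{v_e(i)}{s\mu(i)}\Bigr)
  +\log\Bigl(1+\frac{2\eta s}D\Bigr)\Bigr]
  =O\Bigl(\eta\lambda\log\Bigl(2+\frac{\eta s}D\Bigr)\Bigr).
  \]
  Take $\eta=d/\lambda$.
\end{proof}

\subsection{The Mechanism}\label{sec:pieces}

Algorithm~\ref{alg:multi} treats the top $k$ eigendirections of $\Sigma$
as the Ky Fan mechanism does. It splits the rest of the workload into
pieces, and measures each piece with noise proportional to its own
sensitivity.

\begin{algorithm}[ht]
  \caption{Multiscale Projection Mechanism}\label{alg:multi}
  \begin{algorithmic}[1]
    \REQUIRE \emph{(Public)} Query matrix $A$; parameters $n,\eps,\delta$.
    \REQUIRE \emph{(Private)} Histogram $x$ with $\|x\|_1\le n$.
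    \STATE Compute $\Sigma$ by Lemma~\ref{lm:greedy} with $M=3k$. Let
    $\Pi$ project onto its top $k$ eigenvectors, and let $A'=(I-\Pi)A$.
    \STATE Write $A'=\sum_jB_j$, and choose weights $\pi_j>0$ with
    $\sum_j\pi_j\le3/4$, as in Section~\ref{sec:pieces}. Let
    $\sigma_j=\ced\|B_j\|_{1\to2}/\sqrt{\pi_j}$.
    \STATE With independent standard Gaussians, measure
    $\tilde y=Ax+2\ced\Sigma^{1/2}g$ and $\tilde y_j=B_jx+\sigma_jg_j$.
    \STATE Let $\bar y_j$ be the point of $nK_{B_j}$ nearest to
    $\tilde y_j$.
    \ENSURE $\Pi\tilde y+\sum_j\bar y_j$.
  \end{algorithmic}
\end{algorithm}

Both this mechanism and the Ky Fan mechanism commute with rescaling $A$,
as do the computations in Lemma~\ref{lm:decomp}. For the analysis we may
therefore assume that $2\cdot48^2\,\eps^2\OPT(A)=k$. Then
Theorem~\ref{thm:kyfan-lb} and~\eqref{eq:tail} give, for either mechanism,
\begin{equation}\label{eq:scale}
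  \OPT(A)=\Theta(k/\eps^2),\qquad\|\Sigma\|_{(k)}\le k,\qquad
  \|(I-\Pi)A\|_{1\to2}\le\|(I-\Pi)\Sigma^{1/2}\|_2\le1 .
\end{equation}
Applying $I-\Pi$ to the output of a mechanism for $A$ shows that
$\OPT(A')\le\OPT(A)$, so $A'=(I-\Pi)A$ is normalized. The pieces are
chosen as follows.

\emph{Case 1: $k\le L$.} The only piece is $A'$, with weight $1/4$.

\emph{Case 2: $k>L$ and $d>e^{L/4}$.} The pieces are the matrices $W$ and
$Y$ of Lemma~\ref{lm:decomp}(a) for $A'$, each with weight $1/4$.

\emph{Case 3: $k>L$ and $d\le e^{L/4}$.} Let $J\ge0$ be the largest
integer with $\Lambda\triangleq16^J\le L/16$. For $0\le j<J$, apply
Lemma~\ref{lm:decomp}(b) to $A'$ with
\[
  \lambda_j=\Lambda/8^j,\qquad s_j=\lfloor4^jk/\Lambda\rfloor .
\]
These values are admissible, since $1\le\lambda_j\le L/16$, $s_j\ge1$ and
$s_j\lambda_j\le k/2^j$. We obtain $A'=W_j+Z_j+Y_j$ and a distribution
$\mu_j$, with parameters
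\begin{equation}\label{eq:params}
  r_j=\Theta(4^j/\sqrt L),\qquad D_j=\Theta(kL/32^j),\qquad
  \frac{s_j}{\lambda_jD_j}=\Theta(2^{10j}/L^3).
\end{equation}
(Rounding affects $D_j$ by at most a constant factor, because
$k\Lambda/32^j\ge k/2^J\ge1$.) Set $Y_J=A'$ and $W_J=Z_J=0$, so that
$\|Y_j\|_{1\to2}=O(4^j/\sqrt L)$ for all $j\le J$. The pieces are $Y_0$,
with weight $1/4$, and
\[
  B_j=Y_{j+1}-Y_j=(W_j-W_{j+1})+(Z_j-Z_{j+1}),\qquad0\le j<J,
\]
with weights $\pi_j=2^{-j/2}/8$. The pieces sum to $A'$, and the weights
sum to less than $3/4$. The first expression for $B_j$ will bound its
sensitivity, and the second will bound its width.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
  After an invertible linear map, Step~3 is a single measurement $Bx+g$,
  where $B$ stacks $\Sigma^{-1/2}A/(2\ced)$ and the matrices
  $B_j/\sigma_j$. Each column of $B$ has squared norm at most
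  $(1/4+\sum_j\pi_j)/\ced^2\le1/\ced^2$. By Lemma~\ref{lm:calib} the
  mechanism is Gaussian, and in particular private. Steps 1 and~2 take
  polynomial time by Lemmas~\ref{lm:greedy} and~\ref{lm:decomp}, and
  Step~4 consists of convex quadratic programs.

  By~\eqref{eq:scale}, it suffices to bound the expected total squared
  error by $O(L+\sqrt{d/L})\cdot k/\eps^2$. The error of $\Pi\tilde y$
  has expected squared norm $4\ced^2\|\Sigma\|_{(k)}=O(Lk/\eps^2)$. We
  bound the error on each piece, and combine the bounds by the triangle
  inequality for root mean squared error.

  In Case~1 the squared error on $A'$ is at most the squared diameter of
  $nK_{A'}$, which is at most $4n^2=O(Lk/\eps^2)$.

  In Case~2, apply Lemma~\ref{lm:lse} to $W$, taking for $\theta$ the
  component of $g$ orthogonal to the range of $W$. The expected squared
  error is $O(\ced^2\rank W)=O(\sqrt{d/L})\cdot k/\eps^2$. The piece $Y$
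  has columns of norm $O(1/\sqrt L)$, so its noise scale is $O(1/\eps)$.
  Lemma~\ref{lm:lse} with $\theta=g$, together with~\eqref{eq:widthY},
  bounds its expected squared error by
  \begin{equation}\label{eq:finest}
    O\Bigl(\frac1\eps\cdot n\cdot\sqrt{d/L}\Bigr)
    =O\bigl(\sqrt{d/L}\bigr)\cdot\frac k{\eps^2}.
  \end{equation}

  In Case~3, the bound~\eqref{eq:finest} applies to $Y_0$ for the same
  reason. For $B_j$ we have $\|B_j\|_{1\to2}=O(4^j/\sqrt L)$, and hence
  $\sigma_j=O(2^{9j/4}/\eps)$. Apply Lemma~\ref{lm:tilt} to $A'$ with
  \[
  V=\operatorname{range}(W_j)+\operatorname{range}(W_{j+1}),\qquad
  \nu=D_j\mu_j+D_{j+1}\mu_{j+1},
  \]
  omitting the second terms if $j+1=J$. The resulting $\theta$ is
  orthogonal to the columns of $W_j-W_{j+1}$. By~\eqref{eq:params}, and
  Lemma~\ref{lm:widthZ} applied with $T=I$ to $Z_j$ and $Z_{j+1}$,
  \[
  \E\|g-\theta\|_2^2=O\Bigl(\frac{kL}{32^j}\Bigr),\qquad
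  \E\max_e|\langle\theta,B_j\one_e\rangle|
  =O\Bigl(\frac{(j+1)L}{8^j}\log\Bigl(2+\frac d{L^3}\Bigr)\Bigr).
  \]
  Lemma~\ref{lm:lse} now gives
  \begin{align*}
  \E\|\bar y_j-B_jx\|_2^2
  &=O\Bigl(2^{-j/2}+(j+1)2^{-3j/4}\log\Bigl(2+\frac d{L^3}\Bigr)\Bigr)
    \frac{Lk}{\eps^2}\\
  &=O\Bigl(2^{-j/2}L\log\Bigl(2+\frac d{L^3}\Bigr)\Bigr)\frac k{\eps^2}.
  \end{align*}
  The square roots of these bounds form a geometric series. Since
  $\log(2+u)=O(1+\sqrt u)$, we have $L\log(2+d/L^3)=O(L+\sqrt{d/L})$, and
  the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper-kf}}

\begin{proof}
  Normalize as in~\eqref{eq:scale}. The term $\Pi\tilde y$ again has
  expected squared error $O(Lk/\eps^2)$. The other term is the projection
  of $A'x+\ced Tg$ onto $nK_{A'}$, where $T=(I-\Pi)\Sigma^{1/2}$ has
  $\|T\|_2\le1$. We must show that its expected squared error is
  $O(L+L^{2/3}d^{1/3}+\sqrt d)\cdot k/\eps^2$. If $k\le L$, the diameter
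  bound suffices, so let $k>L$.

  If $d>e^{L/4}$, write $A'=W+Y$ by Lemma~\ref{lm:decomp}(a), and let
  $\theta$ be the component of $g$ orthogonal to the range of $T^\tra W$.
  Lemma~\ref{lm:lse} and~\eqref{eq:widthY} give the bound
  $O(\ced^2\rank W+\ced n\sqrt{d/L})=O(\sqrt d)\cdot k/\eps^2$.

  Otherwise, let $1\le\lambda\le L/16$, and write $A'=W+Z+Y$ by
  Lemma~\ref{lm:decomp}(b) with $s=\lfloor k/\lambda\rfloor$. Then
  $r=\Theta(\lambda^{-1/2})$ and $D=\Theta(k\lambda)$. Take $\theta$ from
  Lemma~\ref{lm:tilt} for $T^\tra A'$, with $\nu=D\mu$ and $V$ the range
  of $T^\tra W$. Lemmas~\ref{lm:lse} and~\ref{lm:widthZ}
  and~\eqref{eq:widthY} give the bound
  \[
  O\Bigl(L\lambda+\sqrt L\,\lambda\log\Bigl(2+\frac d{\lambda^3}\Bigr)
  +\sqrt{\frac{Ld}\lambda}\Bigr)\frac k{\eps^2}
  =O\Bigl(L\lambda+\sqrt{\frac{Ld}\lambda}\Bigr)\frac k{\eps^2}.
  \]
  To finish, let $\lambda$ be the point of $[1,L/16]$ nearest to
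  $(d/L)^{1/3}$.
\end{proof}

\section{Optimality of the Competitiveness Ratios}

In this section we give the workloads that complete
Theorems~\ref{thm:main} and~\ref{thm:main-kf}.

\begin{theorem}\label{thm:examples}
  Assume~\eqref{eq:assume}.
  \begin{enumerate}
  \item[(a)] If $\eps n\ge\sqrt L$ and $A$ is a single row of ones, every
    Gaussian mechanism has error
    $\Omega(\sqrt L)\cdot\opt_{\eps,\delta}(n,A)$.
  \item[(b)] If $d\ge L^2$, $\sqrt{Ld}\le\eps n\le|\univ|^{1/2}$, and $A$
    is the identity matrix, every Gaussian mechanism has error
    $\Omega((d/L)^{1/4})\cdot\opt_{\eps,\delta}(n,A)$.
  \item[(c)] If $d\ge L^2$ and $L\sqrt d\le\eps n\le|\univ|^{1/4}$, there
    is a query matrix $A$ for which the minimizer of $\|\Sigma\|_{(k)}$
    over feasible $\Sigma$ exists and is unique, and the Ky Fan mechanism
    has error $\Omega(d^{1/4})\cdot\opt_{\eps,\delta}(n,A)$. The same
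    holds for any other post-processing of its noisy answers.
  \end{enumerate}
\end{theorem}

When $d\ge L^2$ we have $d\ge256$ and
$\sqrt{Ld}\le L\sqrt d\le d\le|\univ|^{1/4}-1$, so integers $n$ as in (b)
and~(c) exist. Part~(a) matches Theorem~\ref{thm:upper} when $d\le L^3$,
and part~(b) matches it when $d\ge L^3$. Part~(c) matches
Theorem~\ref{thm:upper-kf} when $d\ge L^4$.

\subsection{Histograms With and Without Gaussian Noise}

The first lemma is the sparse histogram mechanism~\cite{KKMN,BNS16}. We
include a proof, using truncated Laplace noise~\cite{GDGK}, that applies
to real histograms.

\begin{lemma}\label{lm:hist}
  For every $0<\eps'\le1$ there is an $(\eps',\delta)$-differentially
  private mechanism whose output $\hat x$ always satisfies
  $\|\hat x-x\|_2^2\le2(L+1)\|x\|_1/\eps'$.
\end{lemma}
\begin{proof}
  Let $\tau=(L+1)/\eps'$. Add to each coordinate independent noise with
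  density proportional to $e^{-\eps'|z|}$ on $[-\tau,\tau]$. Within
  distance $1$ of the endpoints this density is at most $\delta$. So
  shifting one coordinate by $\Delta\in[0,1]$ costs
  $(\eps'\Delta,\delta\Delta)$, and composition over the coordinates
  gives $(\eps',\delta)$-privacy. Now move each noisy coordinate towards
  $0$ by $\tau$, stopping at $0$. The result has
  $|\hat x_e-x_e|\le\min\{|x_e|,2\tau\}$, whence
  $\|\hat x-x\|_2^2\le2\tau\|x\|_1$.
\end{proof}

If $\mech$ post-processes $Bx+g$ and $t\|b_e\|_2\le\Delta$, then
\begin{equation}\label{eq:gshift}
  \Pr[\mech(x+t\one_e)\in S]\le e^{\Delta^2/2}\,\Pr[\mech(x)\in S]
  +\tfrac12 .
\end{equation}
Indeed, under the shifted Gaussian the log-likelihood ratio exceeds
$\Delta^2/2$ with probability at most $1/2$.

\begin{lemma}\label{lm:ghist}
  Let $\mech$ post-process $Bx+g$. Suppose that there are $N\ge e^4$
  universe elements whose columns in $A$ are orthogonal and have norm
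  $\eta$, and whose columns in $B$ have norm at most $1/\sigma$. If
  $\sigma\ge1/\eps$ and $\sigma\sqrt{\log N}\le n\le\sqrt N/\eps$, then
  $|\quer|\err(\mech,n,A)^2\ge\eta^2n\sigma\sqrt{\log N}/128$.
\end{lemma}
\begin{proof}
  Let $t=\lfloor\sigma\sqrt{\log N}\rfloor$ and $s=\lfloor n/t\rfloor$.
  Then $t\ge\frac12\sigma\sqrt{\log N}\ge1/\eps$ and
  $n/(2t)\le s\le\sqrt N$. By~\eqref{eq:gshift}, Lemma~\ref{lm:recon}
  applies to these elements with $M=N$, $\Gamma=\sqrt N$ and $F=\eta N$.
  It gives the lower bound $st^2\eta^2/32\ge nt\eta^2/64$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:examples}}

\begin{proof}
  By Lemma~\ref{lm:calib}, every Gaussian mechanism has
  $\|B\|_{1\to2}\le1/\sigma$ for $\sigma=\sqrt L/(4\eps)\ge1/\eps$.

  For (a), apply Lemma~\ref{lm:recon} to two copies of one element, with
  $t=\lfloor\sigma\rfloor$, $s=1$, $M=2$ and $\Gamma=\sqrt e$. This is
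  allowed by~\eqref{eq:gshift}, and shows that the squared error is at
  least $t^2/64=\Omega(L/\eps^2)$. Laplace noise~\cite{DMNS} gives
  $\OPT(A)\le2/\eps^2$.

  For (b), Lemma~\ref{lm:ghist} with $N=|\univ|$ and $\eta=1$ shows that
  the total squared error is $\Omega(n\sqrt{Ld}/\eps)$.
  Lemma~\ref{lm:hist} gives $\OPT(A)=O(nL/\eps)$.

  For (c), we attach a histogram of small sensitivity to $k$ queries of
  large sensitivity, in a way that forces the Ky Fan program to give both
  the same noise. Let $N=\lceil\sqrt{|\univ|}\rceil$, $\eta=1/\sqrt L$
  and $\beta=1+\eta^2$. The columns of $A$ lie in $\R^k\oplus\R^N$, and
  are
  \[
  (\one_i,\pm\eta\one_j)\quad(i\le k,\ j\le N),\qquad
  (0,\eta\one_j)\quad(j\le N).
  \]
  There are $(2k+1)N\le|\univ|$ of them, and the remaining columns are
  zero. Each of the two blocks of rows has $\ell_1$ sensitivity at most
  $1$, even after the second is divided by $\eta$. Answer the first block
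  with Laplace noise and the second with Lemma~\ref{lm:hist}, spending
  $\eps/2$ on each. This shows that
  $\OPT(A)=O(k/\eps^2+\eta^2nL/\eps)=O(n/\eps)$.

  The matrix $\beta I$ is feasible, and we claim that it is the only
  feasible $\Sigma$ with $\|\Sigma\|_{(k)}\le k\beta$. The average of
  $aa^\tra$ over the columns of the first kind is
  $C=\diag(I/k,\eta^2I/N)\succ0$, and $\tr C=\beta$. Feasibility gives
  $\tr(C\Sigma^{-1})\le1$. The matrix $kC/\beta$ has trace $k$ and
  eigenvalues in $[0,1]$, so
  $\tr(C\Sigma)\le\beta\|\Sigma\|_{(k)}/k\le\beta^2$. Therefore
  \[
  \tr\bigl(C(\Sigma/\beta+\beta\Sigma^{-1}-2I)\bigr)\le0 .
  \]
  The matrix $\Sigma/\beta+\beta\Sigma^{-1}-2I$ is positive semidefinite,
  so it vanishes, and $\Sigma=\beta I$.

  The Ky Fan mechanism thus post-processes $Bx+g$ with
  $B=A/(\ced\sqrt\beta)$. For the $N$ elements of the second kind, the
  columns of $B$ have norm at most $\eta/\ced\le\eps/L$.
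  Lemma~\ref{lm:ghist} with $\sigma=L/\eps$ shows that the total squared
  error is $\Omega(n\sqrt d/\eps)=\Omega(\sqrt d)\cdot\OPT(A)$.
\end{proof}

\section{Conclusion}

We have found the best competitiveness ratio of Gaussian mechanisms up to
an absolute constant, for every universe size and all privacy parameters
satisfying~\eqref{eq:assume}. For the Ky Fan mechanism itself our bounds
do not meet when $L\ll d\ll L^4$. There the ratio lies between
$\Omega(L^{1/2}+d^{1/4})$ and $O(L^{1/3}d^{1/6})$, and we do not know its
order. A second question concerns the projection mechanism with the best
covariance, not necessarily the Ky Fan minimizer.
Theorem~\ref{thm:examples} shows that it cannot beat
Algorithm~\ref{alg:multi} by more than a constant in the worst case. Our
algorithm, however, projects each scale separately and may measure queries
outside the row span of the workload, and it would be interesting to know
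whether either feature is necessary.

\end{document}
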